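# Statistical inference in Mendelian randomization with directional pleiotropy and unknown allele coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard model for directional pleiotropy in Mendelian randomization assumes that direct genetic effects are independent of instrument strength in one particular coding of the alleles. That coding is unknown, and Egger regression is generally inconsistent in any other. We show that the causal effect is nevertheless identified, and we find the minimax rate for estimating it. With $p$ instruments of strength $\kappa$, the rate is $(1+\kappa)^{5/6}\kappa^{-4/3}p^{-1/6}$. Uniformly consistent estimation is therefore possible exactly when $\kappa p^{1/8}\to\infty$. The rate is attained by an estimator that is invariant to allele recoding. It needs no valid instrument, and no symmetry or moments of the direct effects. The associated confidence set has length of order $p^{-1/2}$, $p^{-1/4}$ or $p^{-1/6}$ according to the type of pleiotropy, and none of these orders can be improved. We also study the usual convention that the exposure-increasing coding is the correct one. There the threshold is $\kappa p^{1/4}\to\infty$, and a closed-form estimator attains it. At any fixed instrument strength, the minimax rate under this convention is $p^{-1/4+o(1)}$.

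## 1. Introduction

Mendelian randomization (MR) uses genetic variants (SNPs) as instruments for an exposure. Its main weakness is pleiotropy: a variant may affect the outcome directly. Zhao, Wang, Hemani, Bowden and Small [15] showed that many weak instruments still give a consistent estimator if the direct effects are independent normal variables with mean zero. A nonzero mean is called directional pleiotropy, and the usual remedy is MR-Egger regression [1]. It relies on the assumption that instrument strength is independent of direct effect (INSIDE).

This remedy has a basic defect. Either allele of a SNP may be taken as the reference, and switching alleles changes the sign of all its effects. A nonzero mean thus refers to a special coding. Zhao et al. [15, Section 8] concluded that estimators invariant to recoding cannot be obtained unless the MR-Egger model is reformulated. Lin, Pan and Pan [8] later showed that INSIDE in one coding generally fails in the others, including the coding used by standard software.

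We prove that invariant estimation is possible in the MR-Egger model as it stands, and we determine its cost. The distribution of the direct effects is left unspecified and may have a large proportion of outliers. The result therefore also supplies a provably robust and consistent estimator, which was another question left open in [15].

### 1.1. Summary data and allele coding

For SNP $j=1,\dots,p$, let $\gamma_j$ and $\Gamma_j$ be its associations with the exposure and the outcome. We use the sampling model of [15], with all associations multiplied by the square root of the sample size.

**Assumption 1.** Given $(\gamma_j,\Gamma_j)_{j\le p}$, the observations $\hat\gamma_j\sim \mathrm N(\gamma_j,\sigma_{Xj}^2)$ and $\hat\Gamma_j\sim \mathrm N(\Gamma_j,\sigma_{Yj}^2)$ are mutually independent. The variances are known and lie in a fixed interval $[c_\sigma,c_\sigma']\subset(0,\infty)$.

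**Model for directional pleiotropy.** There are a causal effect $\beta$, a distribution $H$ and signs $s_j\in\{-1,1\}$ such that
$$
\Gamma_j=\beta\gamma_j+s_jA_j,\qquad A_1,\dots,A_p\overset{\text{i.i.d.}}{\sim}H. \tag{1.1}
$$

The vectors $\gamma$ and $s$ are fixed parameters and may be related in any way. Multiplying the data of SNP $j$ by $s_j$ gives the special coding, in which INSIDE holds. When $H$ is symmetric about zero, the pleiotropy is *balanced* and $s$ plays no role.

### 1.2. A motivating example

Ignore measurement error for the moment. Suppose that in the special coding $\gamma_j$ takes the values $-1,2,3$ equally often, and every direct effect equals $\mu$. Regression through the origin gives $\beta+2\mu/7$. Egger regression, after the usual recoding to make every $\gamma_j$ positive, gives $\beta+\mu$. The correction has increased the bias.

The data still determine $\beta$, because $|\Gamma_j-b\gamma_j|$ is constant in $j$ only at $b=\beta$. Our question is how much of this information survives when the direct effects are random and the instruments are weak.

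### 1.3. Statistical challenges and outline

There are three difficulties.

1. The $p$ signs are nuisance parameters and cannot be estimated individually. They can create or cancel a linear trend in $\Gamma_j-b\gamma_j$.
2. With weak instruments, even the sign of $\gamma_j$ is uncertain.
3. The direct effects may be skewed or have no moments.

Earlier work treats parts of the problem. The estimators of [14, 15] allow weak instruments under balanced pleiotropy. Su et al. [11] correct Egger regression for weak instruments and selection in a coding fixed in advance. Burgess and Thompson [2] recommend the exposure-increasing coding, and Hartwig et al. [6] interpret INSIDE in that coding. Dudbridge et al. [4] obtain invariance by replacing INSIDE with a different assumption. The model with an unknown coding is due to Lin et al. [8]. To our knowledge, no consistent estimator or minimax bound has been established for it.

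We consider three models of increasing difficulty.

**Model 1 (Known coding).** Equation (1.1) holds with every $s_j=1$.

**Model 2 (Exposure-increasing coding).** Equation (1.1) holds with every $s_j\gamma_j\ge0$.

**Model 3 (Unknown coding).** Equation (1.1) holds with $s$ unrestricted.

Let $\kappa$ be the order of the average of $\gamma_j^2/\sigma_{Xj}^2$. The results are summarized below, with each rate truncated at $1$.

| Model | Condition for consistency | Rate |
|---|---|---|
| 1 | $\kappa p^{1/2}\to\infty$ | $R_1=(1+\kappa)^{1/2}\kappa^{-1}p^{-1/2}$ |
| 2 | $\kappa p^{1/4}\to\infty$ | $R_2=(1+\kappa)^{1/2}\kappa^{-1}p^{-1/4}$ |
| 3 | $\kappa p^{1/8}\to\infty$ | $R_3=(1+\kappa)^{5/6}\kappa^{-4/3}p^{-1/6}$ |

The first row is the familiar benchmark. It is the rate in [15] for valid instruments, and debiased Egger regression attains it when $H$ has bounded variance. The other two rows are new. Section 2 gives the assumptions, Section 3 treats Model 2, and Section 4 contains our main results on Model 3. All proofs are in the Appendix.

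Several tools are borrowed. We remove measurement error by unbiased estimation of functions of a normal mean [10]. The lower bounds use Le Cam's method [12], with moment matching and Gaussian quadrature as in [3, 13]. Identification through a rank condition is familiar from latent class models [5], and the exponent $1/6$ also arises for the parameters of a two-component mixture [7].

## 2. Statistical model

### 2.1. Parameter space

Write $\langle x\rangle=p^{-1}\sum_jx_j$ and $\lambda=\sqrt\kappa$. Fix $B,\nu,\tau>0$ and $q\in(1/2,1)$. Throughout, $|\beta|\le B$.

**Assumption 2 (Instrument strengths vary).** The numbers $\xi_j=s_j\gamma_j/\lambda$ lie in $[-1,1]$, and
$$
\big\langle(1,\xi^2,\xi^4)^T(1,\xi^2,\xi^4)\big\rangle\succeq\nu I_3 .
$$

This condition does not depend on the coding. It implies $\nu\kappa\le\langle\gamma^2\rangle\le\kappa$, and it allows a large fraction of the $\gamma_j$ to be zero.

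**Assumption 3 (Outliers are a minority).** $H([-\tau,\tau])\ge q$.

Every fixed distribution satisfies this for some $\tau$. So does a contaminated normal distribution, uniformly over the contaminating law, if the contamination probability is a constant below $1/2$.

Constants $c,C>0$ may change from line to line and depend on $B,\nu,\tau,q,c_\sigma,c'_\sigma$. Statements with $O_p$ hold along every sequence of parameters satisfying the assumptions, with $\kappa$ allowed to depend on $p$. For the lower bounds we take $\nu$ below a numerical constant $\nu_0$, specified in Section A.2.

### 2.2. Invariance and identification

An estimator is *invariant* if it is unchanged when any pair $(\hat\gamma_j,\hat\Gamma_j)$ is replaced by its negative. Its distribution at $(\beta,\gamma,H,s)$ is then the same as at $(\beta,(s_j\gamma_j)_j,H,\mathbf 1)$. Its worst-case errors in Models 1 and 3 are therefore equal. In particular, lower bounds for Model 3 apply to all invariant estimators in the ordinary MR-Egger model.

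Assumption 2 is a quantitative way of saying that $|\gamma_j|$ takes at least three values. Two values do not suffice in Model 3. If $\gamma_j\in\{z_1,z_2\}$ and $\Gamma_j=\delta(z_1+z_2-\gamma_j)$, then (1.1) holds with $\beta=-\delta$ and $A_j=\delta(z_1+z_2)$. It also holds with $\beta=\delta$ and $A_j=\delta(z_2-z_1)$.

## 3. Exposure-increasing coding: A quadratic estimating equation

### 3.1. Derivation of the estimator

In Model 2, orienting by the observed sign of $\hat\gamma_j$ misclassifies some SNPs. We avoid orientation by squaring the residual. Let $\mu=\mathbb EA_1$, and take moments over a randomly chosen SNP and its direct effect. Then
$$
Q(b):=\mathrm{Cov}\{\gamma^2,(\Gamma-b\gamma)^2\}
=(b-\beta)^2\,\mathrm{Var}(\gamma^2)-2(b-\beta)\mu\,\mathrm{Cov}(\gamma^2,|\gamma|).
$$
One root of $Q$ is $\beta$. When $\mu\ne0$, the slope of the regression through the origin turns out to be closer to the *other* root.

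Define Hermite polynomials by $e^{zx-z^2v/2}=\sum_k\mathrm{He}_k(x;v)z^k/k!$, and put
$$
\hat M_{kl}=\big\langle\mathrm{He}_k(\hat\gamma;\sigma_X^2)\,\mathrm{He}_l(\hat\Gamma;\sigma_Y^2)\big\rangle .
$$
This is unbiased for $M_{kl}=\langle\gamma^k\mathbb E\Gamma^l\rangle$, and is invariant when $k+l$ is even. Set
$$
\hat Q(b)=(\hat M_{22}-\hat M_{20}\hat M_{02})-2b(\hat M_{31}-\hat M_{20}\hat M_{11})+b^2(\hat M_{40}-\hat M_{20}^2).
$$
Let $\tilde\beta$ be the real part of the root of $\hat Q$ farther from $\hat M_{11}/\hat M_{20}$, truncated to $[-B,B]$. Ties and degenerate cases may be resolved by any fixed rule.

### 3.2. Rate of convergence

**Theorem 3.1.** In Model 2, suppose Assumptions 1 and 2 hold and $\mathbb EA_1^4\le\tau^4$. Then $\tilde\beta-\beta=O_p(R_2)$. If also $\kappa p^{1/4}\to\infty$ and $|\mu|$ is bounded away from zero, then $\tilde\beta-\beta=O_p\{(1+\kappa)\kappa^{-3/2}p^{-1/2}\}$.

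The slow rate occurs when the two roots nearly coincide. No other estimator avoids it.

**Theorem 3.2.** In the setting of Theorem 3.1, suppose $\kappa\le p^{-a}$ for a fixed $a>0$. There is $c_a>0$ such that, for large $p$, every estimator $\hat b$ satisfies
$$
\sup\mathbb P(|\hat b-\beta|\ge c_aR_2)\ge0.4,
$$
where the supremum is over the parameter space. If only $\kappa=o(\log p)$, the same holds with $c_a$ replaced by $p^{-\varepsilon}$, for every fixed $\varepsilon>0$. Both statements remain true if $H$ is known to be normal and every $|\gamma_j|\ge\lambda/2$.

Here and below, a normal distribution may have variance zero.

Thus uniform consistency in Model 2 is possible exactly when $\kappa p^{1/4}\to\infty$. Moreover, no correction of Egger regression is uniformly $\sqrt p$-consistent at a fixed $\kappa$, however large that $\kappa$ is.

### 3.3. Example (continued)

Change the values of $\gamma_j$ in Section 1.2 to $1,2,3$, so that Model 2 holds. The roots of $Q$ are $\beta$ and $\beta+24\mu/49$. Regression through the origin gives $\beta+21\mu/49$. The natural rule of taking the root nearest this preliminary estimate would select the wrong one.

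## 4. Unknown coding: A rank-one criterion

### 4.1. Failure of the first two moments

In Model 3 the quadratic equation is not enough. Take $\beta=\pm\delta$ and $A_j=\delta\lambda$, and draw independent signs with $\mathbb Es_j=\mp\gamma_j/\lambda$. Under both choices, $\Gamma_j$ has mean zero and variance $\delta^2(\lambda^2-\gamma_j^2)$. The conditional mean and variance cannot distinguish $\delta$ from $-\delta$, even if $\gamma$ is known.

### 4.2. Derivation of the estimator

Let $\varphi$ be the characteristic function of $H$. In the special coding,
$$
\big\langle\gamma^k\,\mathbb Ee^{\mathrm it(\Gamma-\beta\gamma)}\big\rangle=\langle\gamma^k\rangle\,\varphi(t). \tag{4.1}
$$
Recoding changes the left side. However, it preserves the real part when $k$ is even and the imaginary part when $k$ is odd. Each of these two arrays, indexed by $k$ and $t$, has rank at most one. We estimate $\beta$ by making both as close to rank one as possible.

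Put $\hat L=(1+\langle\hat\gamma^2\rangle)^{1/2}$ and
$$
\hat Z_k(t,b)=\frac1{p\hat L^k}\sum_{j=1}^p
\mathrm{He}_k(\hat\gamma_j+\mathrm itb\sigma_{Xj}^2;\sigma_{Xj}^2)
\exp\Big\{\mathrm it(\hat\Gamma_j-b\hat\gamma_j)+\frac{t^2}{2}(\sigma_{Yj}^2+b^2\sigma_{Xj}^2)\Big\}. \tag{4.2}
$$
Given $\Gamma_j$, the $j$th summand has mean $\gamma_j^ke^{\mathrm it(\Gamma_j-b\gamma_j)}$. To see this, differentiate $\mathbb Ee^{z\hat\gamma_j-z^2\sigma_{Xj}^2/2}=e^{z\gamma_j}$ a total of $k$ times at $z=-\mathrm itb$. Recoding a SNP conjugates its summand and multiplies it by $(-1)^k$.

Write $\mathrm{sv}_2$ for the second largest singular value of a matrix, and define
$$
\hat S(t,b)=\mathrm{sv}_2\big[\operatorname{Re}\hat Z_k(lt,b)\big]_{k=0,2,4,6;\ l=0,1,2}
+\mathrm{sv}_2\big[\operatorname{Im}\hat Z_k(lt,b)\big]_{k=1,3,5;\ l=1,2}, \tag{4.3}
$$
$$
T(b)=\sup_{n\ge1}\,n^{-1}\hat S(2^{-n},b).
$$
The terms in the supremum are continuous in $b$ and tend to zero uniformly on $[-B,B]$, so $T$ is continuous. Our estimator $\hat\beta$ is its smallest minimizer on $[-B,B]$. Our confidence set is
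$$
\mathcal I_M=\{b\in[-B,B]:T(b)\le M/\sqrt p\}.
$$
Both are invariant. Computing $\hat\beta$ is a one-dimensional search that uses none of $\kappa,\nu,\tau,q$.

### 4.3. The minimax rate

**Theorem 4.1.** In Model 3, suppose Assumptions 1–3 hold and $0<\kappa\le\exp(p^{1/3})$. For every $\varepsilon>0$ there are constants $M,C,p_0$ such that, for $p\ge p_0$ and every parameter,
$$
\mathbb P\big(\beta\in\mathcal I_M,\ \ \operatorname{diam}\mathcal I_M\le CR_3,\ \ |\hat\beta-\beta|\le CR_3\big)\ge1-\varepsilon .
$$
This remains true if up to $\sqrt p$ of the $\Gamma_j$ are replaced by arbitrary constants.

**Theorem 4.2.** In Model 3 under Assumptions 1–3, there is $c>0$ such that, for large $p$ and all $\kappa>0$, every estimator $\hat b$ satisfies
$$
\sup\mathbb P(|\hat b-\beta|\ge cR_3)\ge0.4 .
$$
This holds even if $H$ is known to have exponential tails. For $\kappa\ge1$ it holds at every $\gamma$ satisfying Assumption 2, even if $\gamma$ is known and $H$ is normal.

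The two exponents have different origins. The signs can match two conditional moments, which leaves a discrepancy of order $\delta^3$ and gives the rate $p^{-1/6}$. The threshold $p^{-1/8}$ comes from the unidentified example in Section 2.2. Any distribution of instrument strengths shares its even moments through order six with one that has at most two magnitudes. Ruling out that example therefore requires moments of order eight, whose size is $\kappa^4$.

### 4.4. Adaptation to the type of pleiotropy

Away from the least favorable parameters, the same procedure is more precise. Define
$$
D=\det\big\langle(1,\xi^2,\xi^4)^T(1,\xi,\xi^2)\big\rangle .
$$
In Model 2 we always have $D\ge\nu^3/8$, as shown in Section A.6.

**Theorem 4.3.** In Model 3, suppose Assumptions 1–3 hold and $1\le\kappa\le\exp(p^{1/3})$. Fix $M$.

1. If the pleiotropy is balanced, or $|D|$ is bounded away from zero, then $|\hat\beta-\beta|$ and $\operatorname{diam}\mathcal I_M$ are $O_p(\kappa^{-1/2}p^{-1/4})$.
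2. If $|D|$ is bounded away from zero and $H$ is fixed with a finite nonzero mean, both are $O_p(\kappa^{-1/2}p^{-1/2})$.
3. Let a confidence set have coverage at least $0.95$ throughout the parameter space. At every parameter with no pleiotropy and $|\beta|\le B/2$, its diameter is at least $c\kappa^{-1/2}p^{-1/4}$ with probability at least $0.8$.

The rate in part 2 is the one available when $\gamma$ and all direct effects are known. So pronounced directional pleiotropy can be removed with no loss in rate. By part 3, guarding against it is costly when it is absent.

### 4.5. Normal direct effects

The discussion in [15] concerns normal $H$. By Theorem 4.2, normality does not improve the rate when $\kappa\ge1$. It does permit weaker instruments.

**Theorem 4.4.** In Model 3, suppose Assumptions 1–3 hold, $H$ is normal and $\kappa\le1$. There is an invariant estimator with error $O_p(\kappa^{-1/2}p^{-1/8})$. Uniformly consistent estimation is possible if and only if $\kappa p^{1/4}\to\infty$.

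## 5. Discussion

An analyst who believes that INSIDE holds in some coding does not need to find that coding. The price is a change in the worst-case rate from $p^{-1/2}$ to $p^{-1/6}$. Assuming the exposure-increasing coding recovers only part of this loss. At fixed instrument strength, intervals whose length is always of order $p^{-1/2}$ cannot be uniformly valid in either model.

We have read INSIDE as independence, as in [15]. Zero covariance in an unknown coding would not identify $\beta$, because the population Egger slope of every coding satisfies that condition.

Some questions remain. Our bounds in Model 2 differ by a factor $p^{o(1)}$ at fixed $\kappa$. For normal $H$ and $\kappa\to0$, we have the consistency threshold in Model 3 but not the exact rate. Finally, the constant $M$ obtained from the proof is conservative and depends on the constants in the assumptions. We have not studied its calibration or the numerical performance of the estimators.

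## Appendix A. Proofs

Write $\eta=p^{-1/2}$, $\lambda_*=\min(\lambda,1)$ and $\bar\lambda=\max(\lambda,1)$. Then
$$
R_2\asymp\min\{1,\eta^{1/2}/(\lambda\lambda_*)\},\qquad R_3\asymp\min\{1,\lambda^{-1}(\eta\lambda_*^{-5})^{1/3}\}.
$$
Put $m_k=\langle\xi^k\rangle$ and $v_k=(m_k,m_{k+2},m_{k+4})^T$. Assumption 2 says that the matrix $(v_0,v_2,v_4)$ is at least $\nu I_3$. In analyzing $\tilde\beta$, $\hat\beta$ and $\mathcal I_M$, invariance lets us take every $s_j=1$.

### A.1. Proof of Theorem 3.1

Here $0\le\xi_j\le1$. Let $\xi,\xi'$ be independent uniform draws from $\xi_1,\dots,\xi_p$. The principal $2\times2$ minors in Assumption 2 are at least $\nu^2$, so
$$
\begin{aligned}
m_3-m_1m_2&=\tfrac12\mathbb E(\xi-\xi')^2(\xi+\xi')\ge\tfrac12(m_4-m_2^2)\ge\nu^2/2,\\
m_1m_4-m_2m_3&=\tfrac12\mathbb E\,\xi\xi'(\xi-\xi')^2(\xi+\xi')\ge\tfrac12(m_4m_8-m_6^2)\ge\nu^2/2 .
\end{aligned}
$$
Consequently both of the following numbers lie in $[c,C]$:
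$$
g=\frac{m_3-m_1m_2}{m_4-m_2^2},\qquad \frac{m_1}{m_2}-g=\frac{m_1m_4-m_2m_3}{m_2(m_4-m_2^2)}. \tag{A.1}
$$

We argue along subsequences. If $\kappa p^{1/4}$ is bounded, truncation gives the result. So assume $\kappa p^{1/4}\to\infty$ and set $\omega=\eta^{1/2}/\lambda_*$. Then $\omega/\lambda_*\to0$.

Expand $\gamma^k(\Gamma-\beta\gamma)^l$ into monomials, and let $\hat N_{kl}$ be the corresponding combination of the $\hat M$'s. Recall that $\mathrm{He}_k(x;v)=\mathbb E(x+\mathrm i\sqrt vW)^k$ for standard normal $W$. It follows that each summand of $\hat N_{kl}$ is a polynomial with bounded coefficients, of degree at most $k$ in $\hat\gamma_j$ and at most $l$ in $\hat\Gamma_j-\beta\hat\gamma_j$. For $k\le4$ and $l\le2$ its variance is $O(\bar\lambda^{2k})$. Hence
$$
\lambda^{-k}\hat N_{kl}=m_k\mathbb EA_1^l+O_p(\eta\lambda_*^{-k}).
$$
The polynomial $\hat Q(\beta+x)$ is given by the formula for $\hat Q(x)$ with $\hat N$ in place of $\hat M$. Thus, coefficient by coefficient,
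$$
\lambda^{-2}\hat Q(\beta+y/\lambda)=O_p(\omega^2)-2y\{\mu(m_3-m_1m_2)+o_p(\omega)\}+y^2\{m_4-m_2^2+o_p(1)\}.
$$
The roots in $y$ have product $O_p(\omega^2)$ and midpoint $\mu g+o_p(|\mu|+\omega)$. Also
$$
\lambda(\hat M_{11}/\hat M_{20}-\beta)=\mu m_1/m_2+o_p(|\mu|+\omega).
$$

If $|\mu|=O(\omega)$, both roots are $O_p(\omega)$. If $|\mu|/\omega\to\infty$, one root is $2\mu g\{1+o_p(1)\}$ and the other is $O_p(\omega^2/|\mu|)$. By (A.1), the latter is selected with probability tending to one. In both cases
$$
\tilde\beta-\beta=O_p\Big(\frac{\omega^2}{\lambda(\omega+|\mu|)}\Big),
$$
which gives both assertions. ∎

### A.2. Tools for the lower bounds

Each lower bound uses two priors, labelled $+$ and $-$. Under each prior, $\beta=\beta_\pm$ and $H$ are fixed, and the pairs $(\gamma_j,s_j)$ are independent.

Suppose the two marginal laws of each $(\hat\gamma_j,\hat\Gamma_j)$ have $\chi^2$ divergence at most $0.03/p$. The joint laws then have total variation distance at most $\frac12(e^{0.03}-1)^{1/2}<0.1$. If both priors give the parameter space probability tending to one, then for large $p$ every estimator has
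$$
\sup\mathbb P\big(|\hat b-\beta|\ge|\beta_+-\beta_-|/2\big)\ge0.4. \tag{A.2}
$$
Indeed, the test choosing the nearer of $\beta_\pm$ has error probabilities summing to at least $0.9$.

Let $U$ be uniform on $[1/2,1]$. Define $\nu_0$ as one third of the smallest eigenvalue of $\mathbb E(1,U^2,U^4)^T(1,U^2,U^4)$. Suppose the $|\gamma_j|/\lambda$ are i.i.d. on $[1/2,1]$ with density at least half that of $U$. Then Assumption 2 holds with probability tending to one, by Chebyshev's inequality.

**Lemma A.1.** Let $f_0$ be the density of $\mathrm N(0,\sigma_X^2)\otimes\{\mathrm N(0,\sigma_Y^2)*h\}$, where $h$ is a probability distribution. Let $Q_\pm$ be finite signed measures with $\int e^{x^2/\sigma_X^2+y^2/\sigma_Y^2}\,d|Q_\pm|<\infty$. Suppose $f_\pm=Q_\pm*f_0$ are probability densities and $f_-\ge c_0f_0$. Put $\Delta_{kl}=\int x^ky^l\,d(Q_+-Q_-)$. Then
$$
\chi^2(f_+\|f_-)\le\frac1{c_0}\Big(\sum_{k,l\ge0}\frac{|\Delta_{kl}|}{\sigma_X^k\sigma_Y^l\sqrt{k!\,l!}}\Big)^2 .
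$$

*Proof.* For $x\ge0$, Cauchy–Schwarz and $(K+n)!\ge K!\,n!$ give
$$
\sum_{k\ge K}\frac{x^k}{\sqrt{k!}}\le\sqrt2\,e^{x^2}\frac{x^K}{\sqrt{K!}}. \tag{A.3}
$$
First let $h$ be the point mass at zero. By the generating function, the coefficients of $(f_+-f_-)/f_0$ in the orthonormal Hermite basis of $L^2(f_0)$ are $\Delta_{kl}/(\sigma_X^k\sigma_Y^l\sqrt{k!\,l!})$. Termwise integration is justified by (A.3). The triangle inequality bounds $\int(f_+-f_-)^2/f_0$ by the displayed square.

By Cauchy–Schwarz, convolving $f_+-f_-$ and $f_0$ with a common $h$ cannot increase this integral. Finally use $f_-\ge c_0f_0$. ∎

If $h$ is the point mass at zero and $Q_-$ is a probability measure with mean zero, Jensen's inequality allows
$$
c_0=\exp\Big\{-\tfrac12\int(x^2/\sigma_X^2+y^2/\sigma_Y^2)\,dQ_-\Big\}. \tag{A.4}
$$

### A.3. Proof of Theorem 3.2

Fix an integer $K\ge2$. Define a linear functional on polynomials by $\Lambda(x^k)=0$ for even $k$ and $\Lambda(x^k)=\mathbb EU^{k+1}$ for odd $k$. The Legendre polynomials on $[1/2,1]$ are
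$$
P_n(x)=\sum_{k=0}^n(-1)^{n+k}\binom nk\binom{n+k}k(2x-1)^k .
$$
They satisfy $|P_n|\le1$ on that interval and $\mathbb EP_n(U)^2=1/(2n+1)$. The absolute values of their coefficients sum to at most $24^n$. Therefore $\psi=\sum_{n<K}(2n+1)\Lambda(P_n)P_n$ satisfies
$$
\mathbb E\,U^k\psi(U)=\Lambda(x^k)\quad(k<K),\qquad\sup_{[1/2,1]}|\psi|\le K^224^{K-1}\le100^K/2 .
$$

Let $w=100^{-K}$ and $v=\mathbb E(1+wU)^2-1\le1$. Let $0<\mu\le c\lambda_*$ with $c$ small. Under both priors take $\gamma_j=\lambda s_j\xi_j$, with $s_j$ a uniform sign independent of $\xi_j\in[1/2,1]$.

- Under $+$, let $\beta=w\mu/\lambda$, $A_j=\mu$, and $\xi_j$ have the law of $U$.
- Under $-$, let $\beta=0$, $A_j\sim\mathrm N(\mu,v\mu^2)$, and $\xi_j$ have density $1+w\psi$ relative to the law of $U$.

Let $Q_\pm$ be the laws of $(\gamma_j,\Gamma_j)$. Then $\Delta_{kl}=0$ for odd $k+l$. For even $k+l$, with $W$ standard normal,
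$$
\Delta_{kl}=\lambda^k\mu^l\big[\mathbb E\,U^k(1+wU)^l-\mathbb E(1+\sqrt vW)^l\;\mathbb E\,U^k\{1+w\psi(U)\}\big].
$$
By construction, this vanishes when $l\le1$ and $k<K$, and also when $(k,l)=(0,2)$. Since $\mathbb E|W|^l\le\sqrt{l!}$, we always have $|\Delta_{kl}|\le2\lambda^k(2\mu)^l\sqrt{l!}$.

Every remaining term with $l\ge2$ has $k+l\ge4$. Using $\mu\le c\lambda_*$, Lemma A.1, (A.3) and (A.4), we obtain
$$
\chi^2\le Ce^{C\kappa}\big\{\mu^4\kappa^2+(C\kappa)^K/K!\big\}.
$$
Choose $\mu=ce^{-C\kappa}\min(\lambda,\lambda^{-1}p^{-1/4})$, so that the first term is at most $0.02/p$. The separation is
$$
\beta_+-\beta_-=c\,100^{-K}e^{-C\kappa}\min(1,\kappa^{-1}p^{-1/4}).
$$
If $\kappa\le p^{-a}$, the choice $K=\lceil2/a\rceil+2$ makes the second term $o(1/p)$. If $\kappa=o(\log p)$, so does $K=\lceil\varepsilon'\log p\rceil$ for any fixed $\varepsilon'>0$, because $K!\ge(K/e)^K$. Take $\varepsilon'<\varepsilon/\log100$ and apply (A.2). ∎

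### A.4. Proof of Theorem 4.1

For $b\in[-B,B]$ put $d=\lambda(b-\beta)$ and
$$
Z_k(t,b)=\varphi(t)\langle\xi^ke^{-\mathrm itd\xi}\rangle .
$$
Let $S(t,b)$ be (4.3) with $\lambda_*^kZ_k$ in place of $\hat Z_k$. By (4.1), $S(t,\beta)=0$. Choose $t_0\in(0,1]$ such that $q\cos(t\tau)\ge1/2$ on $[0,t_0]$. Assumption 3 gives
$$
\operatorname{Re}\varphi(t)\ge q-1/2\qquad(0\le t\le t_0).
$$
The theorem follows from two lemmas.

**Lemma A.2.** For each $\varepsilon>0$ there is $C$ such that the following holds with probability at least $1-\varepsilon$. For all $n\ge1$ and all $b\in[-B,B]$ with $2^{1-n}|d|\le1$,
$$
\hat S(2^{-n},b)\le C\{S(2^{-n},b)+n\eta\},\qquad S(2^{-n},b)\le C\{\hat S(2^{-n},b)+n\eta\}.
$$
This also holds if up to $\sqrt p$ of the $\Gamma_j$ are replaced by constants.

**Lemma A.3.** There are $u_0\in(0,1/2]$ and $C$ such that, if $b\in[-B,B]$, $0<2t\le t_0$ and $|td|\le u_0$, then
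$$
|td|^3\le C\lambda_*^{-5}S(t,b).
$$

On the event in Lemma A.2 we have $T(\beta)\le C\eta$. For $M\ge C$, both $\beta$ and $\hat\beta$ thus belong to $\mathcal I_M$.

Now take any $b\in\mathcal I_M$. Let $n\ge1$ be the smallest integer with $2^{1-n}\le t_0$ and $2^{-n}|d|\le u_0$. Then $2^{-n}|d|\ge c\min(|d|,1)$ and $n\le C\log(2+|d|)$. The two lemmas give
$$
\min(|d|,1)^3\le C\lambda_*^{-5}\eta\log(2+|d|), \tag{A.5}
$$
where $C$ also depends on $M$ and $\varepsilon$.

If $\lambda\le1$, then $|d|\le2B$. If $\lambda>1$, the right side of (A.5) is at most $Cp^{-1/6}$, because $|d|\le2B\lambda$ and $\log\kappa\le p^{1/3}$. Hence $|d|\le1$ for large $p$. In either case $d$ is bounded, and (A.5) becomes $|d|^3\le C\eta\lambda_*^{-5}$. Together with $|b-\beta|\le2B$, this gives $|b-\beta|\le CR_3$. It remains to prove the lemmas.

*Proof of Lemma A.2.* Let $\tilde Z_k$ be (4.2) with $\bar\lambda$ in place of $\hat L$. Its mean is $\lambda_*^kZ_k$. Replacing $\sqrt p$ of the $\Gamma_j$ changes that mean by at most $2\eta$.

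Fix $t\in[0,1]$ and $k\le6$, and put $w=t(b-\beta)\bar\lambda$. If $t|d|\le1$, then $|w|\le w_0:=\max(1,2B)$. With $z=t\beta+w/\bar\lambda$, we can write $\tilde Z_k$ as the average of the independent functions
$$
F_j(w)=\bar\lambda^{-k}\mathrm{He}_k(\hat\gamma_j+\mathrm iz\sigma_{Xj}^2;\sigma_{Xj}^2)
\exp\Big\{\mathrm it(\hat\Gamma_j-\beta\hat\gamma_j)-\frac{\mathrm iw\hat\gamma_j}{\bar\lambda}+\frac{t^2\sigma_{Yj}^2+z^2\sigma_{Xj}^2}2\Big\}.
$$
On $[-w_0,w_0]$ we have $|F_j|+|F_j'|\le C(1+|\hat\gamma_j|/\bar\lambda)^7$. This bound does not involve $\Gamma_j$ and has bounded second moment. Hence $G=\langle F-\mathbb EF\rangle$ satisfies
$$
\mathbb E\sup_{|w|\le w_0}|G(w)|^2\le C\int_{-w_0}^{w_0}\mathbb E\{|G|^2+|G'|^2\}\,dw\le C\eta^2 .
$$
Apply Markov's inequality at level $Cn\eta$ for $t\in\{0,2^{-n},2^{1-n}\}$, and sum over $k$ and $n$. Since $\sum n^{-2}<\infty$, all the relevant differences $|\tilde Z_k-\lambda_*^kZ_k|$ are at most $Cn\eta$ with probability at least $1-\varepsilon/2$.

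Also $\langle(\hat\gamma-\gamma)^2\rangle\le2c_\sigma'/\varepsilon$ with probability at least $1-\varepsilon/2$. Since $\nu\lambda^2\le\langle\gamma^2\rangle\le\lambda^2$, this implies $c\le\hat L/\bar\lambda\le C$. Finally, $\mathrm{sv}_2$ is Lipschitz, and multiplying rows by factors in $[c,C]$ changes it by at most a constant factor. ∎

*Proof of Lemma A.3.* Let $u=td$, and assume $0<|u|\le1/2$. Put
$$
\zeta=S(t,b),\qquad\theta=|u|+\zeta\lambda_*^{-5}|u|^{-3}.
$$
We show that $\theta\ge c_1$ for a constant $c_1\in(0,1]$. The lemma then follows with $u_0=c_1/2$. We may assume that $\theta$, and hence $|u|$, is below any fixed small constant. Note also that $|u|\le C\lambda_*$.

For $l=1,2$ write $u_l=lu$ and $\varphi(lt)=a_l(1+\mathrm ir_l)$. Then $a_l\ge q-1/2$ and $|r_l|\le C$. With $\rho_l=r_l/u_l$, we have
$$
\begin{aligned}
\operatorname{Re}Z_k(lt,b)/a_l&=\langle\xi^k(\cos u_l\xi+r_l\sin u_l\xi)\rangle,\\
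\operatorname{Im}Z_k(lt,b)/a_l&=\langle\xi^k(r_l\cos u_l\xi-\sin u_l\xi)\rangle .
\end{aligned}
$$
Define $e_l$ by $\operatorname{Re}Z_0(lt,b)/a_l=1+e_lu_l^2$. Both $e_lu_l^2$ and $\rho_lu_l^2$ are $O(|u|)$.

*Step 1: the real parts.* The first matrix in $S$ has entries bounded by $1$ and second singular value at most $\zeta$. Its $2\times2$ minors are therefore $O(\zeta)$. Since $Z_k(0,b)=m_k$,
$$
\operatorname{Re}Z_k(lt,b)-m_k\operatorname{Re}Z_0(lt,b)=O(\zeta\lambda_*^{-k}),\qquad k=0,2,4,6.
$$
Expand the sine and cosine through order three and divide by $a_lu_l^2$. This gives
$$
\rho_lm_{k+1}=e_lm_k+\tfrac12m_{k+2}+\tfrac16u_l^2\rho_lm_{k+3}+O(u^2+\zeta\lambda_*^{-k}u^{-2}). \tag{A.6}
$$
The remainder is $O(\theta|u|)$ for $k\le4$. For $k=6$ it is $O(\theta)$, because $|u|\le C\lambda_*$. Taking $k=2,4,6$ yields
$$
\rho_lv_3=e_lv_2+\tfrac12v_4+O(\theta). \tag{A.7}
$$
Taking $k=0,2,4$ and substituting (A.7) yields
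$$
x_l:=\rho_lv_1=e_lv_0+\big(\tfrac12+\tfrac16e_lu_l^2\big)v_2+O(\theta|u|). \tag{A.8}
$$
By definition, $x_1$ and $x_2$ are parallel.

*Step 2: the imaginary parts.* The second matrix in $S$ is within $\zeta$ of a matrix of rank at most one. Divide its rows by $\lambda_*^k$ and its columns by $a_lu_l$. The approximation error becomes $O(\zeta\lambda_*^{-5}/|u|)=O(\theta u^2)$. Expanding again, we obtain parallel vectors $y_1,y_2$ with
$$
y_l=\rho_lv_1-v_2-\tfrac12u_l^2\rho_lv_3+\tfrac16u_l^2v_4+O(\theta u^2).
$$
By (A.7),
$$
x_l-y_l=\big(1+\tfrac12e_lu_l^2\big)v_2+\tfrac1{12}u_l^2v_4+O(\theta u^2). \tag{A.9}
$$

*Step 3: comparison of the two frequencies.* For $x\in\mathbb R^3$, let $[x]_2$ and $[x]_4$ be the coefficients of $v_2$ and $v_4$ in the basis $(v_0,v_2,v_4)$. These linear functionals have norm at most $1/\nu$. From (A.8) and (A.9),
$$
[x_l]_2=\tfrac12+O(|u|),\qquad[y_l]_2=-\tfrac12+O(|u|),\qquad[x_1]_4=O(\theta|u|).
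$$
Since each pair is parallel, $x_2=hx_1$ and $y_2=h'y_1$ with $h,h'=1+O(|u|)$. Hence
$$
x_2-y_2=h'(x_1-y_1)+(h-h')x_1 .
$$
Take the coefficient of $v_4$ and use (A.9):
$$
\frac{4u^2}{12}=\frac{u^2}{12}+O(\theta u^2).
$$
Thus $\theta$ is bounded below by a positive constant. ∎

### A.5. Proof of Theorem 4.2

Let $\beta_\pm=\pm\delta$ and $d=\lambda\delta$.

*Case 1: $\kappa\ge1$.* Fix any $\gamma$ satisfying Assumption 2 and use the priors of Section 4.1. The law of $\hat\gamma_j$ is the same under both, and $\hat\gamma_j$ is independent of $\hat\Gamma_j$. The two laws of $\Gamma_j$ lie in $[-2d,2d]$, have mean zero and have equal variances.

Apply Lemma A.1 to the laws of $(0,\Gamma_j)$, using (A.4). It gives $\chi^2\le Cd^6$ for small $d$. Take $d=cp^{-1/6}$ and apply (A.2).

*Case 2: $\kappa<1$.* Under both priors let $\gamma_j=\lambda X_j$, where the $X_j$ are independent copies of a symmetric variable $X$ with $|X|$ distributed as $U$. We first construct signed conditional laws with matching moments, and then realize them within the model.

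Let $z_1^2<z_2^2$, with $z_1,z_2\in[1/2,1]$, be the nodes of the two-point Gaussian quadrature for $U^2$. The expectation of an even polynomial in $X$ of degree at most six is then a fixed weighted average of its values at $z_1$ and $z_2$. For $\epsilon=\pm1$ define
$$
\mu_\epsilon=z_2-\epsilon z_1,\qquad\pi_\epsilon(x)=\frac{z_1z_2/x-\epsilon x}{\mu_\epsilon}.
$$
Choose a constant $K\ge1$ with $|\pi_\epsilon|\le K$ on the support of $X$. Consider the signed measure with masses $\{1\pm\pi_\epsilon(x)\}/2$ at the points $\epsilon x\pm\mu_\epsilon$. Its $l$th moment is
$$
P_{l,\epsilon}(x)=\frac{(\epsilon x+\mu_\epsilon)^l+(\epsilon x-\mu_\epsilon)^l}2+\pi_\epsilon(x)\,\frac{(\epsilon x+\mu_\epsilon)^l-(\epsilon x-\mu_\epsilon)^l}2 .
$$
These functions have three properties.

1. For $l=0,1,2$ they equal $1$, $z_1z_2/x$ and $z_1^2+z_2^2-x^2$. None of these depends on $\epsilon$.
2. We have $\pi_\epsilon(z_1)=1$ and $\pi_\epsilon(z_2)=-\epsilon$. At either node the measure is thus the point mass at $z_1z_2/x$, for both values of $\epsilon$.
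3. $P_{l,\epsilon}$ is a combination of $x^l,x^{l-2},\dots$, with exponents at least $-1$. So $x^kP_{l,\epsilon}$ is an odd function when $k+l$ is odd. Otherwise it is an even polynomial of degree at most $k+l$.

Let $Q_\epsilon$ be the signed law of $(\lambda X,dY)$, where $Y$ given $X=x$ follows the measure above. Property 1 gives $\Delta_{kl}=0$ for $l\le2$. Properties 2 and 3, with the quadrature rule, give $\Delta_{kl}=0$ for $k+l\le7$. For the remaining indices and $\delta\le1$,
$$
|\Delta_{kl}|\le2K\lambda^k(3d)^l\le2K3^l\lambda^8\delta^3. \tag{A.10}
$$

Now let $h$ be the centered Laplace density with mass $(1+q)/2$ on $[-\tau,\tau]$, and put
$$
h_\epsilon(y)=\frac{1+K}2h(y-d\mu_\epsilon)+\frac{1-K}2h(y+d\mu_\epsilon).
$$
This integrates to one. Because $\log h$ is Lipschitz, $h_\epsilon=h\{1+O(d)\}$ uniformly. For small $d$ it is therefore a probability density with exponential tails that satisfies Assumption 3.

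Under prior $\epsilon$, let $H$ have density $h_\epsilon$ and draw $s_j$ with $\mathbb E(s_j\mid X_j)=\pi_\epsilon(X_j)/K$. By the symmetry of $h$, the density of $s_jA_j$ given $X_j=x$ is
$$
\frac{1+\pi_\epsilon(x)}2h(y-d\mu_\epsilon)+\frac{1-\pi_\epsilon(x)}2h(y+d\mu_\epsilon).
$$
Since $\Gamma_j=\epsilon dX_j+s_jA_j$, the density of $(\hat\gamma_j,\hat\Gamma_j)$ is exactly $Q_\epsilon*f_0$, with $f_0$ as in Lemma A.1.

For small $d$, the density of $\Gamma_j$ given $X_j$ is at least $h/2$. Jensen's inequality in the first coordinate then gives $f_-\ge cf_0$. Lemma A.1 and (A.10) yield $\chi^2\le C\lambda^{16}\delta^6$. Take $\delta=c\min\{1,(\eta\lambda^{-8})^{1/3}\}$ and apply (A.2). ∎

### A.6. Proof of Theorem 4.3

We first verify the claim about Model 2. Let $X_1,X_2,X_3$ be independent uniform draws from $\xi_1,\dots,\xi_p$, which lie in $[0,1]$. By the Cauchy–Binet formula,
$$
D=\frac16\mathbb E\prod_{i<j}(X_i-X_j)^2(X_i+X_j)\ge\frac1{48}\mathbb E\prod_{i<j}(X_i^2-X_j^2)^2=\frac18\det(v_0,v_2,v_4)\ge\frac{\nu^3}8 .
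$$

For parts 1 and 2, work on the event of Lemma A.2, and enlarge $M$ if needed so that $\hat\beta\in\mathcal I_M$. The proof of Theorem 4.1 shows that $d\to0$ uniformly over $b\in\mathcal I_M$. Fix $t=2^{-n}$ with $2t\le t_0$. Then $S(t,b)\le C\eta$ on $\mathcal I_M$.

Let $u=td\ne0$. Equation (A.6), with $\lambda_*=1$, $l=1$ and $k=0,2,4$, gives
$$
\rho_1v_1-e_1v_0-\tfrac12v_2=O\{u^2(1+|\rho_1|)+\eta/u^2\}.
$$
The left side has norm at least $c(1+|\rho_1|)$. For balanced pleiotropy, this follows from $\rho_1=0$ and Assumption 2. If $|D|\ge c$, it follows because $(v_0,v_1,v_2)$ has a bounded inverse. Since $u\to0$, we conclude that
$$
u^2+|r_1u|\le C\eta .
$$
This proves part 1. If $H$ has a finite nonzero mean, then $\operatorname{Im}\varphi(t)\ne0$ for all small $t>0$. Choosing $n$ accordingly makes $r_1$ a nonzero constant, which proves part 2.

For part 3, compare the given parameter with the following prior. Keep $\gamma$, take causal effect $\beta+d/\lambda$ and $A_j=d$, and draw independent signs with $\mathbb Es_j=-\gamma_j/\lambda$. Then $\Gamma_j-\beta\gamma_j$ has mean zero and lies in $[-2d,2d]$.

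Lemma A.1 gives $\chi^2\le Cd^4$. For $d=cp^{-1/4}$, the total variation distance is thus below $0.1$. At the given parameter, the confidence set contains both $\beta$ and $\beta+d/\lambda$ with probability at least $1-0.05-0.05-0.1=0.8$. ∎

### A.7. Proof of Theorem 4.4

Necessity follows from the proof of Theorem 3.2, whose priors satisfy Assumption 3. For the upper bound we use a positivity argument in the spirit of [9].

Under Assumption 3, a normal $H$ has bounded mean and variance. Hence $\hat M_{kl}-M_{kl}=O_p(\eta)$ for $k+l\in\{2,4\}$. From a fixed countable dense subset of the parameter space, select the first point that minimizes the largest of these discrepancies to within $\eta$. Estimate the causal effect by its value at that point. This rule is invariant, and the selected and true moments differ by $O_p(\eta)$.

Label the two parameter points so that they have effects $\beta,\beta'$ and distributions $\mathrm N(\mu,v),\mathrm N(\mu',v')$ with $v\le v'$. Consider
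$$
F(\gamma,\Gamma)=\mathrm{He}_4(\Gamma-\beta\gamma;v)-2\mu^2\mathrm{He}_2(\Gamma-\beta\gamma;v)+\mu^4 .
$$
This polynomial has bounded coefficients and only terms of degree $0$, $2$ and $4$. Its average expectation is zero at the first point, and so is $O_p(\eta)$ at the second.

Put $d=\lambda(\beta'-\beta)$, and assume $d\neq0$. Let $\xi$ refer to the second point, and let $W$ be standard normal. The average expectation at the second point equals
$$
\Big\langle\mathbb E\big\{(d\xi+\mu'+\sqrt{v'-v}\,W)^2-\mu^2\big\}^2\Big\rangle\ge d^4\big\langle(\xi^2+a_1\xi+a_0)^2\big\rangle
$$
for some real $a_0,a_1$, by Jensen's inequality.

Let $N=1+|a_0|+|a_1|$. Since $|\xi^2-a_1\xi+a_0|\le N$, Assumption 2 gives
$$
\begin{aligned}
N^2\big\langle(\xi^2+a_1\xi+a_0)^2\big\rangle&\ge\big\langle\{\xi^4+(2a_0-a_1^2)\xi^2+a_0^2\}^2\big\rangle\\
&\ge\nu\{1+(2a_0-a_1^2)^2+a_0^4\}\ge cN^2 .
\end{aligned}
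$$
Thus $d^4=O_p(\eta)$, that is, $|\beta'-\beta|=O_p(\kappa^{-1/2}p^{-1/8})$. ∎
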